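# A ONE-INEQUALITY PROOF FOR CONVEX CUMULANT CONTRASTS WITH APPLICATIONS TO ORTHOGONAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moreau and Pesquet showed that a convex increasing function of absolute cumulants of orders at least three, minimal only at the origin, yields a contrast for orthogonal mixtures of independent real sources. It is required that these cumulants all vanish for at most one source. We prove this theorem by one application of Jensen's inequality, with the cubes of the moduli of the mixing coefficients as weights and the leftover weight at the origin. Neither majorization nor an analysis of equality cases is needed. Under the same assumptions, the argument also bounds the separation error by the loss of contrast, and it covers certain nonconvex powers of the function.

## 1. INTRODUCTION

Let $\mathbf a=(a_1,\dots,a_N)^T$, $N\ge2$, be a vector of real random sources with arbitrary variances. An orthogonal mixture followed by an orthogonal separator produces

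$$\mathbf y=\mathbf S\mathbf a, \tag{1}$$

where $\mathbf S=(s_{ij})$ belongs to the group $\mathcal U$ of $N\times N$ orthogonal matrices. Separation is achieved when $\mathbf S$ lies in the subgroup $\mathcal P$ of signed permutation matrices. The standing assumption is:

**A.** The variables $a_1,\dots,a_N$ are independent and have cumulants of the orders under consideration.

Let $\mathcal A$ be a class of such source vectors, and let $\mathcal Y=\{\mathbf S\mathbf a:\mathbf S\in\mathcal U,\ \mathbf a\in\mathcal A\}$. The following notion is due to Comon [1]. We use it in the form given in [6].

**Definition 1** A map $\mathcal I:\mathcal Y\to\mathbb R$ is a contrast on $\mathcal Y$ if:

**R1.** $\mathcal I(\mathbf S\mathbf y)=\mathcal I(\mathbf y)$ for all $\mathbf y\in\mathcal Y$ and $\mathbf S\in\mathcal P$;

**R2.** $\mathcal I(\mathbf S\mathbf a)\le\mathcal I(\mathbf a)$ for all $\mathbf a\in\mathcal A$ and $\mathbf S\in\mathcal U$;

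**R3.** equality holds in R2 exactly when $\mathbf S\in\mathcal P$.

The only probabilistic fact we need is that, for independent variables,

$$\mathsf{Cum}_q\Big(\sum_j s_ja_j\Big)=\sum_j s_j^q\,\mathsf{Cum}_q\,a_j . \tag{2}$$

Indeed, if $\psi_j$ is the logarithm of the characteristic function of $a_j$ near zero, then that of the sum is $\sum_j\psi_j(s_jt)$. Differentiating $q$ times at $t=0$ gives (2).

## 2. CUMULANT MEASURES

### 2.1. Proving the contrast property

Sums of squared cumulants were shown to be contrasts in [1], and sums of absolute cumulants in [5]. Moreau and Pesquet [6, Proposition 1] unified the two results by allowing a convex function of cumulants of several orders. They refer to the report [8] for the proof. Related treatments appear in [7] and, through Schur convexity, in [9]. Weighted sums of squared third and fourth cumulants are studied again in [10].

Fix integers $q_1,\dots,q_Q$ and a function $f:(\mathbb R_+)^Q\to\mathbb R$. For a random variable $y$ and a random vector $\mathbf y$, put

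$$\mathbf c(y)\triangleq\big(|\mathsf{Cum}_{q_1}y|,\dots,|\mathsf{Cum}_{q_Q}y|\big),\qquad
\mathcal J(y)\triangleq f(\mathbf c(y)),\qquad
\mathcal I(\mathbf y)\triangleq\sum_{i=1}^N\mathcal J(y_i).$$

The hypotheses of [6] are:

(i) $f$ is convex;

(ii) $f$ is nondecreasing in each variable;

(iii) $f(\mathbf v)>f(\mathbf 0)$ for $\mathbf v\ne\mathbf 0$;

(iv) for each $\mathbf a\in\mathcal A$, at most one index $j$ has $\mathbf c(a_j)=\mathbf 0$;

(v) $q_k\ge3$ for every $k$.

In (ii) we read the word "increasing" of [6] in the weak sense, which covers the strict sense too.

**Proposition 1 (Moreau and Pesquet)** Under A and (i)–(v), $\mathcal I$ is a contrast on $\mathcal Y$.

*Proof.* Since $\mathbf c(-y)=\mathbf c(y)$, R1 holds. It remains to show that $\mathcal I(\mathbf S\mathbf a)<\mathcal I(\mathbf a)$ for $\mathbf a\in\mathcal A$ and $\mathbf S\in\mathcal U\setminus\mathcal P$. Subtracting a constant, we may assume that $f(\mathbf 0)=0$, so that $f\ge0$.

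Let $\mathbf y=\mathbf S\mathbf a$ with $\mathbf S\in\mathcal U$. As $|s_{ij}|\le1$ and $q_k\ge3$, formula (2) gives, coordinate by coordinate,

$$\mathbf c(y_i)\le\sum_j|s_{ij}|^3\,\mathbf c(a_j). \tag{3}$$

The weights add up to at most $\sum_js_{ij}^2=1$, so the right side is a convex combination of the points $\mathbf c(a_j)$ and the origin. By (ii) and (i),

$$\mathcal J(y_i)\le\sum_j|s_{ij}|^3\,\mathcal J(a_j). \tag{4}$$

Summing over $i$ and using $\sum_is_{ij}^2=1$, we get

$$\boxed{\ \mathcal I(\mathbf a)-\mathcal I(\mathbf S\mathbf a)\ \ge\ \sum_{i,j}s_{ij}^2\,\big(1-|s_{ij}|\big)\,\mathcal J(a_j).\ } \tag{5}$$

No term on the right is negative. If $\mathbf S\notin\mathcal P$, some row of $\mathbf S$ has two nonzero entries, both necessarily of modulus less than $1$. By (iv) and (iii), one of the two corresponding sources has $\mathcal J(a_j)>0$, so its term is positive. ∎

### 2.2. Comparing with the usual argument

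The shortest earlier route known to us uses the doubly stochastic matrix $(s_{ij}^2)$ for the weights, as is customary for orthogonal contrasts. Recent instances, for Wasserstein criteria, are [3, 4]. In the present setting it reads

$$\mathcal J(y_i)\le f(\mathbf v_i)\le\sum_js_{ij}^2\,\mathcal J(a_j),\qquad \mathbf v_i\triangleq\sum_js_{ij}^2\,\mathbf c(a_j). \tag{6}$$

Summing proves R2, but the resulting bound no longer depends on $\mathbf S$. For R3 one must go back to (6) and find a strict inequality.

If $f$ is strictly increasing, this is done by finding a coordinate in which $\mathbf c(y_i)$ is smaller than $\mathbf v_i$. However, (i)–(iii) imply neither strict monotonicity nor strict convexity, as $f(u,v)=\max(u,v)$ shows. In general one can finish by checking three more facts for a row that mixes sources: $\mathbf v_i\neq\mathbf 0$; $\mathbf c(y_i)\le\theta\mathbf v_i$ for some $\theta\in(0,1)$; and $f(\theta\mathbf v_i)<f(\mathbf v_i)$.

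The simplification is the removal of this second stage. Inequality (4) costs no more than (6), and it gives R2 and R3 together. Strictness comes from $s^2(1-s)>0$ on $(0,1)$, so we never ask when monotonicity or Jensen's inequality holds with equality.

The ingredients are classical. Comparing $|s|^q$ with $s^2$ underlies the single-cumulant results [1, 5], and for $Q=1$, $f(z)=z$ our proof is essentially the standard one. Convexity is the idea of [6]. Placing unused weight at the origin is a textbook form of Jensen's inequality. Ending with a row that has two nonzero entries is also standard; see [3, 4]. What we add is the choice to carry the cubic weights through a general $f$.

The texts of [7, 8, 9] were not available to us, and our account of [1, 2, 5, 7, 9] is from memory. The comparison above is therefore with argument (6), not a line-by-line comparison with those papers.

## 3. APPLICATIONS TO SEPARATION CRITERIA

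The results of this section are by-products, and Proposition 1 does not depend on them. We keep the normalization $f(\mathbf 0)=0$.

### 3.1. Use of approximate maximizers

Inequality (5) shows that a nearly optimal matrix nearly separates the sources. An estimate of this kind for the entrywise $\ell^4$ norm on $\mathcal U$ appears in [11]. Below, $\|\cdot\|$ is the Frobenius norm.

**Proposition 2** Assume A, (i)–(v) and $f(\mathbf 0)=0$. Let $\mathbf a\in\mathcal A$, and let $m>0$ be the second smallest of $\mathcal J(a_1),\dots,\mathcal J(a_N)$, counted with multiplicity. Then, for every $\mathbf S\in\mathcal U$,

$$\min_{\mathbf P\in\mathcal P}\|\mathbf S-\mathbf P\|^2\le\frac{14}{m}\,\big(\mathcal I(\mathbf a)-\mathcal I(\mathbf S\mathbf a)\big). \tag{7}$$

*Proof.* Number the sources so that $\mathcal J(a_j)\ge m$ for $j<N$. Each row and each column of $\mathbf S$ has at most one entry of modulus greater than $1/\sqrt2$. Permuting the rows and changing their signs affects neither side of (7). We may thus assume that all such entries are on the diagonal and that every $s_{jj}\ge0$. Put

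$$e\triangleq\sum_{j<N}\sum_{i\ne j}s_{ij}^2=\sum_{j<N}(1-s_{jj}^2).$$

By (5), $\mathcal I(\mathbf a)-\mathcal I(\mathbf S\mathbf a)\ge(1-1/\sqrt2)\,m\,e$. Also $1-s_{NN}^2=\sum_{j<N}s_{Nj}^2\le e$, so

$$\|\mathbf S-\mathrm{Id}\|^2=2\sum_j(1-s_{jj})\le2\sum_j(1-s_{jj}^2)\le4e.$$

The claim follows since $4/(1-1/\sqrt2)=8+4\sqrt2<14$. ∎

### 3.2. Use of nonconvex measures

The weights in (4) leave enough room to take a concave power of $\mathcal J$. For a single cumulant of order $q$, the critical exponent $2/q$ is familiar from Huber's subadditive projection indices [2].

**Proposition 3** Assume A, (i)–(v) and $f(\mathbf 0)=0$, and let $q=\min_kq_k$. For every $p>2/q$, the map $\mathcal I_p(\mathbf y)\triangleq\sum_i\mathcal J(y_i)^p$ is a contrast on $\mathcal Y$.

*Proof.* If $p\ge1$, then $f^p$ satisfies (i)–(iii) and Proposition 1 applies. Let $p<1$. Inequalities (3) and (4) hold, for the same reasons, with $q$ in place of $3$. Since $t\mapsto t^p$ is increasing and subadditive on $\mathbb R_+$, we get $\mathcal J(y_i)^p\le\sum_j|s_{ij}|^{pq}\mathcal J(a_j)^p$. Hence

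$$\mathcal I_p(\mathbf a)-\mathcal I_p(\mathbf S\mathbf a)\ge\sum_{i,j}s_{ij}^2\,\big(1-|s_{ij}|^{pq-2}\big)\,\mathcal J(a_j)^p .$$

As $pq>2$, the right side is positive for $\mathbf S\notin\mathcal P$, exactly as in (5). R1 holds as before. ∎

The threshold cannot be lowered in general. Take $Q=1$, $f(z)=z$ and $N=2$, with $\mathsf{Cum}_q\,a_1\ne0$ and $a_2$ Gaussian. A rotation by $\pi/4$ multiplies $\mathcal I_p(\mathbf a)$ by $2^{1-pq/2}$, which is at least $1$ when $0<p\le2/q$.
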